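# Reading Between the Layers: An Exact Criterion for the Collapse of Reasoning about One Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A reader who recovers unstated facts from text may apply inference rules in parallel, or chain them in layers. Reasoning *collapses* if chaining cannot improve the sum of soundness and completeness. Michael [2009] gave a sufficient condition for reasoning about one target attribute not to collapse, when text is noiseless.

We give a necessary and sufficient condition for one target, valid for every distribution of events and every author, noisy or not. We assume that rule bodies are arbitrary formulas over the attributes other than the head, that a layer has at most one rule per head, and that conclusions only fill gaps. The condition can be tested in time polynomial in an explicit table of the distribution. Whenever some number of layers outperforms every single layer, two layers already do.

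We then show that the size of the benefit is NP-hard to approximate, and give a tight lower bound on it for authors who always omit the target and omit other attributes independently at random. For multiple targets, we give an exact criterion provided that no text omits a target and nothing else. Without that proviso, deciding collapse is coNP-hard for two targets.

## 1 Introduction

Authors leave out much of what they observe, and readers restore it from background knowledge. When that knowledge takes the form of rules, the designer of a reading machine has to decide whether some rules should be applied after others. Valiant [2006] gave practical reasons for doing so. Michael [2009, Theorem 5.2] proved that chaining can help even when rules are unrestricted. His condition asks for a noiseless author, and for a text in which each of at least two omitted attributes would settle the target on its own. The subject is developed further in [Michael, 2008; 2014]. To our knowledge, this line of work identifies settings where chaining helps, but does not characterize them.

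Suppose that the street is wet, and umbrellas are out, exactly when it rains. One report says "The street was wet." and another says "Nobody carried an umbrella." A rule that infers rain from the first must do so whatever the state of the umbrellas. A rule that infers no rain from the second must do so whatever the state of the street. No single rule does both, since the two demands clash on a wet street without umbrellas. Two rules applied in turn have no such difficulty.

One might guess that chaining helps exactly when such a clash exists. This is false, as some clashes are not worth resolving with any number of layers. In this work we identify the exact boundary.

Our main result, Theorem 3.1, characterizes collapse for one target by a system of local inequalities, with no assumption on the events or the author. It also shows that if two layers do not outperform one, then no number of layers does. Given a table of the distribution, one can decide collapse in polynomial time, and construct a better two-layered knowledge base when one exists. This addresses a point left open by Michael [2009], whose theorem does not say how to find a beneficial chain.

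We go on to study the size of the benefit, layers that hold many rules for the same head, and multiple targets. Like the theorem they improve, our results concern what unrestricted rules can achieve. They make no claim about learning such rules from samples.

## 2 Rules and Layers over Partial Text

We use the framework of Michael [2009]. An ***event*** $\mathtt{evn}$ assigns binary values to a finite set $\mathcal A$ of attributes, and is drawn from a distribution $\mathcal D$. An author, modelled as a stochastic process $\mathtt{sense}$, maps it to a ***text*** in $\{0,1,\star\}^{\mathcal A}$. Attributes with value $\star$ are ***masked***, and the rest are ***stated***.

We call $(\mathcal D,\mathtt{sense})$ a ***domain***, and say that a text ***occurs*** if it has positive probability. A ***completion*** of a text is a binary string that agrees with its stated values. A domain is ***noiseless*** if the event is always a completion of the text.

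A ***rule*** $(\varphi)\equiv x_i$ has a head $x_i$ and a body $\varphi$, which is any formula over the other attributes. It predicts $b$ on a text if $\varphi$ equals $b$ on all completions, and it abstains if $\varphi$ takes both values. A ***layer*** is a set of rules with distinct heads. They are evaluated on the same text, and each prediction is written into the text if its head is masked. A ***knowledge base*** is a finite sequence of layers, applied in order.

The inference engine is described informally in the original work. One rule per head is what its argument uses, since it bounds a single layer through a limitation of one rule. We consider bodies that mention their own head at the end of Section 3, and repeated heads in Section 5.

**Definition 1 (Loss)** *Fix a target set $\mathcal A_t\subseteq\mathcal A$. The **loss** of a knowledge base is the probability that its output gives some target a wrong value, plus the probability that its output leaves some target masked. Let $L_d$ be the least loss with at most $d$ layers, and $L_\infty$ the least loss with any number of layers.*

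The minima exist because there are finitely many maps from texts to texts. The loss is the least $\varepsilon+\omega$ for which the knowledge base is $(1-\varepsilon)$-sound and $(1-\omega)$-complete. Hence ***reasoning collapses***, in the original sense, exactly when $L_1=L_\infty$.

An ***answer*** to a text is an assignment of binary values to its masked targets. Two facts about answers will be used throughout.

**Lemma 2.1 (The First Rule Is Binding)** *Let $\psi$ be the body of the earliest rule with head $x_t$ in a knowledge base. If a text masks $x_t$, and $\psi$ equals $b$ on all its completions, then the knowledge base sets $x_t$ to $b$.*

**Proof:** Earlier layers leave $x_t$ masked, and can only shrink the set of completions. □

**Lemma 2.2 (Texts with a Common Completion)** *Let $\tau_1,\dots,\tau_m$ be distinct texts with a common completion, and choose an answer to each. Some knowledge base, all of whose heads are targets, gives each text its chosen answer.*

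**Proof:** Order the texts by non-decreasing number of masked attributes. Layer $j$ has a rule for each target masked in $\tau_j$. Its body takes the chosen value on the completions of $\tau_j$, and the opposite value elsewhere.

Assume inductively that before layer $j$ the earlier texts have been answered and the rest are unchanged. Layer $j$ answers $\tau_j$ as required. A later text shares a completion with $\tau_j$, and by the ordering it also has a completion that $\tau_j$ lacks. So every rule of layer $j$ abstains on it. □

Call a text a ***cloze*** if it masks one target and nothing else. A rule for that target cannot abstain on a cloze, so the first such rule decides it.

## 3 When Should Rules be Chained?

In Sections 3–5 there is one target $x_t$, and the other attributes are $x_1,\dots,x_n$. Texts that state $x_t$ add the same amount to every loss, and we leave that amount out.

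A ***question*** is a text that occurs and masks $x_t$. We identify it with the subcube $Q\subseteq\{0,1\}^n$ formed by its completions on $x_1,\dots,x_n$. A cloze is thus a singleton $\{v\}$. Let $p_b(Q)$ be the probability that the text is $Q$ and $\mathtt{evn}[t]=b$, and put

$$r_b(Q)=\max\{0,\;p_{1-b}(Q)-p_b(Q)\},\qquad B=\sum_Q\min\{p_0(Q),p_1(Q)\}.$$

For a subcube that is not a question, $p_b$ and $r_b$ are zero.

Answering $b$ to $Q$ costs $p_{1-b}(Q)$, and leaving $Q$ unanswered costs $p_0(Q)+p_1(Q)$. Call the amount by which the cost exceeds $\min\{p_0(Q),p_1(Q)\}$ the ***regret*** on $Q$. The loss is $B$ plus the total regret. The answer $b$ has regret $r_b(Q)$, and is ***optimal*** if $r_b(Q)=0$.

Join two questions when they intersect, and call the connected components ***clusters***. The points of a cluster are the points of its questions. A single rule that answers all questions must give the same answer throughout each cluster.

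To see that chaining does not always profit from escaping this constraint, let $x_t$ stand for "it rained" and $x_1$ for "it was a weekday". An author reports $x_1$ only on dry days. The questions $\{0\}$ and $\{1\}$ each have probability $q\in(0,1/2)$ and correct answer $0$. The question $\{0,1\}$ has probability $1-2q$ and correct answer $1$.

By Lemma 2.1, answering $1$ to $\{0,1\}$ requires the first rule for $x_t$ to equal $1$ somewhere, and that rule then errs on a cloze. The sacrifice can pay only if $1-2q>q$. The next definition makes this comparison at every point.

**Definition 2 (Stability)** *A value $b$ is **stable** for a cluster if every point $v$ of the cluster satisfies*

$$\sum_{Q\ni v} r_b(Q)\;\le\; r_{1-b}(\{v\}).\tag{1}$$

**Theorem 3.1 (Exact Criterion for Collapse)** *For every domain, noisy or not, and every single target $x_t$, the following are equivalent:*

*(i) reasoning collapses;*

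*(ii) $L_2=L_1$;*

*(iii) no knowledge base in which every rule has head $x_t$ has loss below $L_1$;*

*(iv) every cluster has a stable value.*

**Proof:** Clearly (i) implies (ii) and (iii).

*We show that (iv) implies (i).* Choose a stable value for each cluster. Different clusters have no common points, so a single rule can answer every question with the value chosen for its cluster.

Compare this rule with an arbitrary knowledge base $\varrho$. If $\varrho$ has no rule for $x_t$, then it answers nothing and is no better. Otherwise let $\psi$ be the body of its first rule for $x_t$.

Fix a cluster $K$ with chosen value $b$, and let $S$ be the set of its points where $\psi=1-b$. By Lemma 2.1, $\varrho$ answers $b$ to each $Q\in K$ disjoint from $S$. It also answers $1-b$ to each question $\{v\}$ with $v\in S$. Regrets are non-negative, so the regret of $\varrho$ on $K$ is at least

$$\sum_{\substack{Q\in K\\ Q\cap S=\emptyset}} r_b(Q)+\sum_{v\in S}r_{1-b}(\{v\})
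\;\ge\;\sum_{\substack{Q\in K\\ Q\cap S=\emptyset}} r_b(Q)+\sum_{v\in S}\sum_{Q\ni v}r_b(Q)
\;\ge\;\sum_{Q\in K}r_b(Q).$$

The first inequality is (1). The second holds because every question meeting $S$ is counted at least once. The right side is the regret of the single rule on $K$. Summing over clusters gives (i).

*We show that if (iv) fails, then (ii) and (iii) fail.* Let $(\varphi)\equiv x_t$ be a single rule with loss $L_1$.

Suppose first that it abstains on some question $Q$. Choose $b$ with $p_b(Q)>0$, and add a second layer holding the constant rule $(b)\equiv x_t$. The cost of $Q$ decreases and no cost increases, so (ii) and (iii) fail.

Suppose now that $\varphi$ answers every question. Take a cluster with no stable value. On its points $\varphi$ has a constant value $b$, and one of these points $v$ violates (1). Let $\varphi^v$ be $\varphi$ with its value flipped at $v$, and put $(\varphi^v)\equiv x_t$ in the first layer. Its effect is as follows.

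- Questions that do not contain $v$ are answered as before.
- The cloze $\{v\}$, if it occurs, is answered $1-b$.
- The rule abstains on all other questions containing $v$. Call them *pending*.

It suffices to answer all pending questions optimally. The regret on the questions containing $v$ then changes from the left side of (1) to its right side, which is strictly smaller.

The pending questions have a common completion. So Lemma 2.2 supplies further layers, with head $x_t$ only, that answer them optimally. Thus (iii) fails.

To use only two layers, add to the first layer the constant rules $(1-v[i])\equiv x_i$ for $i=1,\dots,n$. They do not affect the prediction of $\varphi^v$, which is evaluated on the original text. They turn each pending question $Q$ into the point $u_Q$ that differs from $v$ exactly on the coordinates masked in $Q$.

A subcube containing $v$ is determined by its masked coordinates, so the points $u_Q$ are distinct. The second layer has one rule, for $x_t$, whose body takes at each $u_Q$ an optimal answer to $Q$. Questions answered in the first layer keep their answers. Thus (ii) fails. □

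The two-layered construction may write false values into attributes that are not targets, and the loss does not penalize this. Item (iii) shows that the criterion is the same if writing into those attributes is forbidden.

In the weekday example, reasoning collapses exactly when $q\ge1/3$. Hence no condition that looks only at which texts and events are possible could be both necessary and sufficient.

Say that a question ***entails*** $b$ if $x_t=b$ in every event of positive probability that completes it.

**Corollary 3.2 (Opposite Entailments)** *In a noiseless domain, if one cluster has a question entailing $0$ and a question entailing $1$, then $L_2<L_1$.*

**Proof:** Given $b$, take $Q$ in the cluster entailing $1-b$, and any $v\in Q$. Then $p_b(Q)=p_b(\{v\})=0$. So $r_b(Q)>0=r_{1-b}(\{v\})$, and $b$ is not stable. □

This recovers Theorem 5.2 of [Michael, 2009]. Take a text in which each of two masked attributes settles $x_t$ on its own. State the first so as to force $x_t=0$, or state the second so as to force $x_t=1$. The two resulting texts intersect, so the corollary applies whenever both occur. Some assumption of this kind must be read into the original statement, since reasoning collapses if only one text ever occurs.

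**Theorem 3.3 (Finding a Beneficial Chain)** *Given the list of questions and the rational numbers $p_b(Q)$, one can decide in polynomial time whether reasoning collapses for $x_t$. If it does not, one can construct in polynomial time a two-layered knowledge base with loss below $L_1$.*

**Proof:** Let there be $m$ questions. Find the clusters by pairwise comparison. For a given cluster and value $b$, inequality (1) can fail only at a point of some $Q$ with $r_b(Q)>0$. If such a $Q$ has more than $m$ points, then one of them is not itself a question, and (1) fails there. Otherwise at most $m^2$ inequalities remain to be checked.

In both cases a violating point is found when one exists. So the construction in Theorem 3.1 is efficient once we have a best single rule.

To find one, form a bipartite graph with a vertex $(Q,b)$ of weight $p_b(Q)$ for each question and value. Join $(Q,0)$ to $(Q',1)$ whenever $Q\cap Q'\neq\emptyset$. The answers of any rule form an independent set, and its loss is the weight of the complement. Conversely, given an independent set $I$, the disjunction of the subcubes $Q$ with $(Q,1)\in I$ gives all the answers in $I$. A maximum-weight independent set of a bipartite graph is found by a minimum cut. □

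The last step is known. It is the finite case of the characterization of optimal adversarially robust classifiers by Bhagoji *et al.* [2019], with completions in the role of perturbations. The idea that filled-in values can record which values were missing appears in work on imputation [Bertsimas *et al.*, 2021; Le Morvan *et al.*, 2021]. The former also observes that, for discrete attributes, filled-in inputs collide with complete ones. Our first layer avoids such collisions by answering the competing texts at the moment when the gaps are filled.

If bodies may mention their own head, then reasoning collapses exactly when each cluster has a value that is optimal for all its questions. That condition gives $L_1=B$. For the converse, a best single rule need not mention $x_t$, since substituting $0$ for $x_t$ preserves its predictions. If this rule abstains on a question, add a constant rule as before. Otherwise take $v$ in a question with positive regret, and run the two-layered construction with $\varphi^v$ equal to $x_t$ at $v$. Now $\{v\}$ is pending too, and all questions containing $v$ receive optimal answers.

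## 4 The Size of the Benefit

A single rule gives an answer only if *all* completions support it. A chain can steer each question to a completion of its own choosing, and Lemma 2.1 implies that it can do no better. The resulting formula resembles the optimistic loss used in learning from imprecise data [Hüllermeier, 2014].

**Theorem 4.1 (The Best Chain)** *For every domain and single target,*

$$L_\infty=B+\min_{\varphi:\{0,1\}^n\to\{0,1\}}\;\sum_Q\;\min_{v\in Q}\;r_{\varphi(v)}(Q).$$

*In particular, $L_\infty=B$ if no cloze occurs.*

**Proof:** The term for $Q$ is $r_b(Q)$ if $\varphi$ is constantly $b$ on $Q$, and zero if $\varphi$ is not constant on $Q$. Some best knowledge base has a rule for $x_t$. Applying Lemma 2.1 to its first such rule gives the lower bound.

Conversely, fix $\varphi$, and let $v_Q$ attain the inner minimum. List the questions by non-decreasing size, and give each a layer. The layer of $Q$ has a rule for each of $x_1,\dots,x_n$ that is masked in $Q$. The body for $x_i$ equals $v_Q[i]$ on $Q$, and equals $x_t$ outside $Q$.

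This layer turns $Q$ into $v_Q$. Earlier questions have already become points. A later question has a point outside $Q$ and masks $x_t$, so all rules of the layer abstain on it. A final layer with $(\varphi)\equiv x_t$ attains the stated loss.

If no cloze occurs, take $\varphi$ to be parity, which is constant on no question. □

The benefit $L_1-L_\infty$ has a simple lower bound when omissions do not depend on content. Call an author ***oblivious*** if she works as follows. She always masks $x_t$. She derives a string $z\in\{0,1\}^n$ from the event in any, possibly noisy, way. She then masks in $z$ a set $M\subseteq[n]$, drawn from a distribution $\mu$ independently of the event and of $z$.

Let $\beta(M)$ be the least error of any function that predicts $\mathtt{evn}[t]$ from the coordinates of $z$ outside $M$. Let $\beta_\lambda$ be the mean of $\beta(M)$ when each coordinate lies in $M$ independently with probability $\lambda$.

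**Theorem 4.2 (One Layer Pays Twice for Omissions)** *For an oblivious author, and any jointly distributed $M,M'$ that each have distribution $\mu$,*

$$L_\infty=\mathbb E\,\beta(M),\qquad L_1\ge\mathbb E\,\beta(M\cup M').$$

*If she masks coordinates independently at rate $\lambda$, then $L_\infty=\beta_\lambda$ and $L_1\ge\beta_{\min\{2\lambda,1\}}$.*

**Proof:** For a subcube $R$, let $q_b(R)=\Pr[z\in R,\ \mathtt{evn}[t]=b]$. Then $\beta(M)$ is the sum of $\min\{q_0(R),q_1(R)\}$ over the subcubes $R$ with masked set $M$. Such a subcube has $p_b(R)=\mu(M)q_b(R)$, so $B=\mathbb E\,\beta(M)$.

Let $\varphi(v)$ be a value $b$ that maximizes $q_b(\{v\})$. If $\varphi$ is constantly $b$ on $Q$, then $q_b(Q)\ge q_{1-b}(Q)$, so $r_b(Q)=0$. Theorem 4.1 gives $L_\infty=B$.

Now fix any single rule, and write $z^M$ for $z$ with $M$ masked. For a fixed set $M$, let $e_b(M)$ be the probability that $\mathtt{evn}[t]=b$ and the rule does not predict $b$ on $z^M$. The loss of the rule is $\mathbb E[e_0(M)+e_1(M')]$.

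Fix $M$, $M'$, and a subcube $R$ with masked set $M\cup M'$. For any $y,z\in R$, the subcubes $y^M$ and $z^{M'}$ intersect, since they agree wherever both state a value. So either the rule predicts $0$ on no $y^M$ with $y\in R$, or it predicts $1$ on no $z^{M'}$ with $z\in R$. Hence $R$ contributes at least $\min\{q_0(R),q_1(R)\}$ to $e_0(M)+e_1(M')$. Sum over $R$ and take expectations.

For the last claim, draw independent uniform $\xi_i\in[0,1]$, and let $M=\{i:\xi_i<\lambda\}$ and $M'=\{i:\xi_i>1-\lambda\}$. □

The factor two parallels the doubling of the perturbation radius in adversarial classification [Bhagoji *et al.*, 2019; Pydi and Jog, 2020]. It is tight at every rate. For a noiseless domain with $n=1$ and $x_t=x_1$ a fair bit, $\beta_\lambda=\lambda/2$ and $L_1=\min\{\lambda,1/2\}$.

For $\lambda\ge1/2$ and *every* distribution of events, no single rule beats the best constant guess, whose error is $\beta_1$. If $x_1,\dots,x_n$ are noiseless copies of a fair bit $x_t$, then $L_1=1/2$ at these rates, while $L_\infty=\lambda^n/2$.

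For $0<\lambda<1$, reasoning collapses exactly when $\beta_0=\beta_1$, that is, when even the whole of $z$ does not reduce the error of guessing $x_t$. Indeed, $\beta$ is monotone in $M$, and the coupling above has $M=\emptyset$ and $M'=[n]$ with positive probability.

For general authors, one might hope to extend Theorem 3.3 so as to compute the benefit. This is not possible unless P = NP.

**Theorem 4.3 (Hardness of Measuring the Benefit)** *Given the input of Theorem 3.3, it is NP-hard to approximate $L_1-L_\infty$ within any constant factor, even for noiseless domains.*

In hardness proofs we specify only weights on pairs of a text and true target values, and leave normalization implicit. Stated targets will always have their true values. Completing each text arbitrarily on the other attributes then yields a noiseless domain.

**Proof:** The independence number $\alpha$ of a graph is NP-hard to approximate within any constant factor (see, e.g., [Zuckerman, 2007]). Take a graph with $k\ge2$ vertices and edge set $E$. We may assume that no vertex is isolated, since adding a vertex adjacent to all others preserves $\alpha$.

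We use a superimposed code [Kautz and Singleton, 1964]. Let $\ell=\lceil8\ln k\rceil$. Greedily choose $k$ words in $\{1,2,3,4\}^\ell$, any two of which agree in fewer than $\ell/2$ places. This succeeds because, by Hoeffding's inequality, each word excludes at most a fraction $e^{-\ell/8}\le1/k$ of all words.

Encode each letter as a unit vector of length four. This gives a point $u_a\in\{0,1\}^n$ for each vertex $a$, where $n=4\ell$, so $2^n$ is polynomial in $k$. For an edge $e=\{a,a'\}$, let $Q_e=\{v:v\le u_a\vee u_{a'}\}$. This subcube contains $u_a$, $u_{a'}$, and the zero point $\mathbf 0$. It contains no other code point, since any other has $\ell$ ones and shares fewer than $\ell$ of them with $u_a\vee u_{a'}$.

Set $p_1(Q_e)=1$ for each edge, and $p_0(\{u_a\})=\deg(a)-1$ for each vertex. Set $p_0(\{v\})=|E|+1$ for every other point $v$, and let the remaining weights be zero. Then $B=0$.

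The constant rule $0$ has loss $|E|$. A better rule would answer $1$ to some $Q_e$, hence to $\{\mathbf 0\}$, at a cost above $|E|$. So $L_1=|E|$.

In Theorem 4.1, a minimizing $\varphi$ vanishes outside the code. It is therefore the indicator of $\{u_a:a\in S\}$ for some vertex set $S$. If $\iota(S)$ is the number of edges inside $S$, then the resulting loss is

$$f(S)=\sum_{a\in S}(\deg(a)-1)+|\{e\in E:e\cap S=\emptyset\}|=|E|-|S|+\iota(S).$$

Deleting one endpoint of each edge inside $S$ shows that $|S|-\iota(S)\le\alpha$. Equality holds for a maximum independent set. Hence $L_1-L_\infty=\alpha$. □

## 5 Can Parallel Rules Replace Layers?

The two rules in the umbrella example do not use each other's conclusions. They need separate layers only because they share a head. It is natural to ask how much of the benefit of chaining is due to that restriction.

A ***wide layer*** holds any number of rules with head $x_t$. It answers $b$ if some rule predicts $b$ and none predicts $1-b$. Join two questions when one contains the other, and call the connected components ***nests***.

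**Theorem 5.1 (Collapse to a Wide Layer)** *Assume that every question masks at least two attributes besides the single target. Some wide layer has loss at most $L_\infty$ if and only if each nest has a value that is optimal for all its questions.*

**Proof:** By Theorem 4.1, $L_\infty=B$. A wide layer attains $B$ exactly when it answers every question optimally. Suppose that it does. If it answers $b$ to $Q$, then some rule predicts $b$ on every question inside $Q$, so these are also answered $b$. The answers are thus constant on each nest.

Conversely, choose a common optimal value for each nest. For each question $Q$, include a rule whose body takes that value on $Q$ and equals parity elsewhere. This rule predicts the chosen value on all questions inside $Q$, and these lie in the same nest.

If $Q'\not\subseteq Q$, then some value stated in $Q$ is contradicted or masked in $Q'$. The points of $Q'$ that contradict this value form a subcube of dimension at least one, disjoint from $Q$. Parity is not constant there, so the rule abstains on $Q'$. □

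The first half of the proof uses only $L_\infty=B$, so it also applies to oblivious authors. Under independent masking at a rate $0<\lambda<1$, the fully masked question occurs and contains every other, so there is one nest. If $\beta_0<\beta_1$, then no value is optimal for all questions. In that case some chain outperforms every wide layer, however many rules it holds.

## 6 The Case of Multiple Targets

Collapse is defined for any target set, although the original theorem treats one target. Call an answer to a text ***optimal*** if it maximizes the conditional probability that all targets are correct.

**Theorem 6.1 (Collapse for Multiple Targets)** *Consider any target set, and any domain, noisy or not, in which no cloze occurs. Reasoning collapses if and only if optimal answers can be chosen for the occurring texts so that any two texts with a common completion receive the same value on each target masked in both.*

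**Proof:** Suppose that such answers exist. For each target $x_t$, define a body that takes the chosen value on all completions of each occurring text that masks $x_t$, and is $0$ elsewhere. This is well defined, and does not depend on $x_t$. The resulting layer answers every text optimally. No knowledge base does better, since leaving a target masked costs at least as much as any answer.

Conversely, suppose that reasoning collapses. Take a best single layer, and discard its rules for non-targets. Suppose that it leaves a target masked on some occurring text, and pick an event that occurs together with that text. Append a layer of constant rules giving each target its value in that event. This lowers the cost of that pair of text and event, and raises no cost, contradicting collapse.

So the layer answers every occurring text. Its answers agree as required, since each body has one value at a common completion. It remains to show that they are optimal.

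Suppose that the answer to an occurring text $\sigma$ is not optimal, and let $v$ be a completion of $\sigma$. Flip each body at the restriction of $v$ to the attributes other than its head. Texts not completed by $v$ are answered as before.

Consider an occurring text that is completed by $v$ and masks a target $x_t$. It also masks another attribute. The body for $x_t$ was constant on its completions, and now takes both values. Hence the modified layer leaves this text unchanged.

By Lemma 2.2, further layers can answer all texts completed by $v$ optimally. This lowers the cost of $\sigma$ and raises the cost of no text, again contradicting collapse. □

The next result shows that Theorem 3.3 does not extend to arbitrary domains with two targets, unless P = NP.

**Theorem 6.2 (The Complexity of Collapse)** *Given a table of the non-zero joint probabilities of texts and target values, deciding whether reasoning collapses is:*

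*(i) in P for two targets, if no cloze occurs;*

*(ii) NP-complete for three targets, if no cloze occurs;*

*(iii) coNP-hard for two targets in general.*

*The hardness claims hold for noiseless domains.*

**Proof:** (i) In Theorem 6.1, take a Boolean variable for each occurring text and each target it masks. Every optimality or agreement constraint involves at most two variables, so this is an instance of 2-SAT.

(ii) Theorem 6.1 gives membership in NP. Given a 3-SAT instance, make three copies of each variable, of types $1,2,3$, and constrain them to be equal. In each clause, let the $i$-th literal use the copy of type $i$. Every constraint now involves one copy of each type.

Introduce an attribute $z_C$ for each constraint $C$, and an attribute $w_y$ for each copy $y$. The following texts have equal weight.

- For each $C$, the text $\tau_C$ masks all three targets and all $w$-attributes. It states $z_C=1$, and states the other $z$-attributes to be $0$. The true target values are uniform over the triples satisfying $C$.
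- For each copy $y$ of type $i$, the text $\tau_y$ masks target $i$, and masks each $z_C$ for which $C$ involves $y$. It states $w_y=1$, and states everything else to be $0$. The true value of target $i$ is uniform.

No text is a cloze. The only pairs of distinct texts with a common completion are $\tau_C,\tau_y$ where $C$ involves $y$. The condition of Theorem 6.1 therefore says exactly that the constraints are satisfiable.

(iii) We reduce from deciding whether $\alpha\ge h$, for an integer $h\ge1$. Use the points $u_a$, the subcubes $Q_e$, and the function $f$ from Theorem 4.3, with targets $x_s$ and $x_t$.

Each edge $e$ gives a text of weight $1$ with subcube $Q_e$. It masks both targets, and their true values are $(1,1)$. Include also every cloze, with true value $0$ for its masked target. Each cloze has weight $|E|+1$, with two exceptions:

- the cloze stating $u_a$ and $x_s=1$ has weight $\deg(a)-1$;
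- the cloze stating $\mathbf 0$ and $x_t=1$ has weight $h-\frac12$.

One layer of constant rules $0$ has loss $|E|$. Consider a knowledge base with smaller loss. It answers $(1,1)$ to some edge text, and answers $0$ to every cloze of weight $|E|+1$.

Let $\psi_s,\psi_t$ be the bodies of its first rules for the two targets. By Lemma 2.1, $\psi_t$ is the indicator of $\{(u_a,x_s=1):a\in S\}$ for some vertex set $S$. Likewise, $\psi_s$ vanishes outside $(\mathbf 0,x_t=1)$.

By the same lemma, the text of an edge $e$ can be answered $(1,1)$ only if $e$ meets $S$ and $\psi_s(\mathbf 0,x_t=1)=1$. The loss is therefore at least $f(S)+h-\frac12\ge|E|-\alpha+h-\frac12$, which forces $\alpha\ge h$. Moreover, $\psi_t$ is not constantly $1$ on any edge text, so the knowledge base has more than one layer. Hence $L_1=|E|$.

Conversely, suppose that $\alpha\ge h$, and let $S$ be a maximum independent set. In the first layer use the corresponding $\psi_t$, and let $\psi_s$ be the indicator of $(\mathbf 0,x_t=1)$. In the second layer use constant rules $1$ for both targets.

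On the text of an edge meeting $S$, both rules of the first layer abstain, and the second layer answers correctly. Every other edge text costs $1$. The loss is $f(S)+h-\frac12<|E|$. So reasoning collapses exactly when $\alpha<h$. □

## 7 Conclusions

For one target and unrestricted rules that fill gaps, we have determined exactly when chaining is beneficial. Any benefit is witnessed by a second layer, and an improving chain can be found in polynomial time from a table of the distribution. The size of the benefit is nevertheless hard to approximate, and with two targets even its existence is hard to decide.

We do not claim that two layers attain the whole benefit. A table of the distribution may also be exponentially large in the number of attributes. It remains open how much of the benefit can be secured when rules come from a restricted class and must be learned from text alone.

## References

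[Bertsimas *et al.*, 2021] D. Bertsimas, A. Delarue, and J. Pauphilet. Simple Imputation Rules for Prediction with Missing Data: Contrasting Theoretical Guarantees with Empirical Performance. arXiv:2104.03158, 2021.

[Bhagoji *et al.*, 2019] A. N. Bhagoji, D. Cullina, and P. Mittal. Lower Bounds on Adversarial Robustness from Optimal Transport. In *NeurIPS'19*, 2019.

[Hüllermeier, 2014] E. Hüllermeier. Learning from Imprecise and Fuzzy Observations: Data Disambiguation through Generalized Loss Minimization. *International Journal of Approximate Reasoning*, 55(7):1519–1534, 2014.

[Kautz and Singleton, 1964] W. H. Kautz and R. C. Singleton. Nonrandom Binary Superimposed Codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

[Le Morvan *et al.*, 2021] M. Le Morvan, J. Josse, E. Scornet, and G. Varoquaux. What's a Good Imputation to Predict with Missing Values? In *NeurIPS'21*, 2021.

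[Michael, 2008] L. Michael. *Autodidactic Learning and Reasoning*. PhD thesis, Harvard University, 2008.

[Michael, 2009] L. Michael. Reading Between the Lines. In *IJCAI'09*, 2009.

[Michael, 2014] L. Michael. Simultaneous Learning and Prediction. In *KR'14*, 2014.

[Pydi and Jog, 2020] M. S. Pydi and V. Jog. Adversarial Risk via Optimal Transport and Optimal Couplings. In *ICML'20*, 2020.

[Valiant, 2006] L. G. Valiant. Knowledge Infusion. In *AAAI'06*, 2006.

[Zuckerman, 2007] D. Zuckerman. Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
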